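# FedTOL: Round-Optimal Federated Learning via Parameter Dissimilarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning must cope with heterogeneous data and scarce communication. The FedADM framework lets each local model lie within a tolerance $\xi$ of the global model, and treats the proximal coefficient as the Lagrange multiplier of this constraint. We determine how many communication rounds this formulation requires. For arbitrary convex losses, $4.5R/\xi$ rounds suffice to find local models within $\xi$ of a common global model whose total loss is at most that of the best shared model of norm at most $R$. The guarantee has no error term. The round count is independent of smoothness, Lipschitz constants, heterogeneity, dimension and the number of learners. This protocol sends $\mathrm{poly}(R/\xi)$ vectors per message. A second protocol sends one vector per message and takes $O((R/\xi)\log^2(2R/\xi))$ rounds. Every deterministic method with local oracle access needs $R/(2\xi)-1$ rounds. Adapting the coefficient to the dissimilarity is also necessary: if each coefficient is fixed before its local problem is solved, no number of local solves depending only on $R/\xi$ suffices for a deterministic method.

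## 1 Introduction

Learners with different data rarely agree on a single best model. FedProx (Li et al., 2020) lets their models differ and penalizes the difference. The right penalty depends on the scale of each loss and on how strongly the learners disagree, and neither is known in advance.

FedADM (Anonymous) specifies a distance instead. It asks that $\|w_i-w\|\le\xi$ for every local model $w_i$, and adjusts each learner's coefficient to enforce this. The constraint does not refer to the scale of the losses. The analysis of FedADM nevertheless uses Lipschitz, smoothness and gradient-divergence constants, and its bound retains a nonzero gap. This raises the following question.

**Question 1** *Does the tolerance on parameter dissimilarity control the cost of communication by itself, with no quantitative assumption on the losses?*

We show that it does, using a method we call FedTOL. Our contributions are as follows.

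- *Optimal Number of Aggregations*: The round complexity is $\Theta(R/\xi)$ for all convex losses, with zero excess loss. More generally, matching the best models of tolerance $\xi_0<\xi$ takes $\Theta(R/\sqrt{\xi^2-\xi_0^2})$ rounds. The upper bound holds for every convex monotone aggregate of the losses, including the worst learner's loss.

- *One Vector per Round*: The same guarantee holds with one vector per message, at the cost of a squared logarithm. The main tool is a search procedure that runs an accelerated method at the exact optimal value without knowing that value.

- *Necessity of Adaptive Coefficients*: Deterministic methods that choose a coefficient and then solve the local problem admit no bound on the number of solves, even when $R=4\xi$.

## 2 Related Work

**Data Heterogeneity** Proximity constraints between models appear in Koppel et al. (2017) and in FedBC (Bedi et al., 2022). FedBC proves approximate stationarity with multipliers confined to a compact set. For a quadratic penalty of weight $\lambda$ and $L$-smooth, $m$-strongly convex losses, Hanzely et al. (2020) establish the round complexity $\sqrt{\min\{L,\lambda\}/m}\,\log(1/\varepsilon)$. Jiang et al. (2024) tune the proximal coefficient by line search under Hessian similarity. We know of no earlier round bound for the constrained problem that depends on $R/\xi$ alone.

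**Aggregation** For a shared model and $G$-Lipschitz losses, the optimal error after $K$ rounds is of order $GR/K$ (Arjevani & Shamir, 2015; Scaman et al., 2018). Our theorem recovers this rate without knowledge of $G$. Our round lower bound adapts the alternating chain of Arjevani & Shamir (2015) and the resisting oracle of Woodworth & Srebro (2016).

**Convergence Guarantee** Given minimization of the whole objective over balls of radius $r$, Carmon et al. (2020) reach accuracy $\varepsilon$ in $(R/r)^{2/3}$ calls, up to logarithms that involve $\varepsilon$. Gruntkowska et al. (2025) reach an exact minimizer in $O((R/r)^2)$ calls. No participant in a federated system has that oracle. Level-set methods (Aravkin et al., 2019) return super-optimal, nearly feasible points, as we do, but their number of subproblems depends on the objective.

Our basic step uses the acceleration of Nesterov (1983), in a form related to accelerated level methods (Lan, 2015). Simulating an algorithm at an unknown optimal value is the idea of Megiddo (1979). Applied directly here, it squares the number of rounds. We remove that loss.

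## 3 Federated Optimization: Methods

There are $n$ learners and a server. Learner $i$ holds a loss $F_i:\mathbb R^d\to\mathbb R$. In a round, the server sends messages to the learners, who compute locally and reply. Messages consist of real vectors and scalars, and the server solves its convex programs exactly.

Let $\mathcal B$ be the Euclidean ball of radius $R$ about the origin. A *configuration* $X=(w,w_1,\dots,w_n)$ consists of a global model $w\in\mathcal B$ and local models $w_i\in\mathbb R^d$. Its loss and its squared parameter dissimilarity are
$$\mathcal L(X)=\Phi\big(F_1(w_1),\dots,F_n(w_n)\big),\qquad D(X)=\max_i\|w_i-w\|^2 .$$
The server knows the aggregate $\Phi$. A weighted average gives ordinary federated learning, and the maximum gives agnostic federated learning (Mohri et al., 2019).

Fix $0\le\xi_0<\xi\le R$. We seek a configuration $X$ with
$$D(X)\le\xi^2\qquad\text{and}\qquad \mathcal L(X)\le\mathcal L^*:=\min\{\mathcal L(X'):D(X')\le\xi_0^2\}.\tag{1}$$
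For $\xi_0=0$ the benchmark is the best shared model. For $\xi_0>0$ it is the optimum of the constrained problem underlying FedADM. Let $X^*$ attain the benchmark, let $w^*$ be its global model, and put
$$N=\frac{R}{\sqrt{\xi^2-\xi_0^2}}\ \ge 1 .$$

### 3.1 Proximal and Ball-Constrained Local Updates

A *proximal solve*, as in FedProx, takes a center $y$ and a coefficient $\mu$. It returns
$$p\in\arg\min_x\Big\{F_i(x)+\frac\mu2\|x-y\|^2\Big\}\tag{2}$$
together with $F_i(p)$.

A *ball solve* takes a center $y$ and a radius $r>0$. It returns a minimizer $p$ of $F_i$ over $\|x-y\|\le r$, the value $F_i(p)$, and a multiplier $\mu\ge0$ with
$$\mu(y-p)\in\partial F_i(p),\qquad \mu\,(\|p-y\|-r)=0.\tag{3}$$
For convex $F_i$ the multiplier exists by Slater's condition. The pair $(p,\mu)$ is a fixed point of (2) combined with the FedADM coefficient update at tolerance $r$, when the coefficient is kept nonnegative. Finding it needs no communication. For $r=0$ the solve returns $y$ and $F_i(y)$.

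### 3.2 Definitions in FedTOL

For $y\in\mathcal B$, write $Q_y(X)=D(X)+\|w-y\|^2$. All communication takes place inside the following primitive.

**Definition 1 (Probe)** *Let $y\in\mathcal B$ and $0<\varepsilon\le\theta\le2R^2$. A $(y,\theta,\varepsilon)$-probe returns a configuration $X^+$, with global model $w^+$, and its loss, such that*
$$D(X^+)\le\theta+\varepsilon,\tag{4}$$
$$Q_y(X')\ge\theta-\varepsilon+\|w'-w^+\|^2\quad\text{for every }X'\text{ with }\mathcal L(X')<\mathcal L(X^+).\tag{5}$$

Set
$$M=\lceil\sqrt5\,N\rceil\ge3,\qquad \Delta=\frac{R^2}{M},\qquad \beta_a=\frac{5\Delta}{a+2}.$$

**Definition 2 (Records)** *A primal record of rank $a\ge1$ is a configuration $P$ with $D(P)\le\xi_0^2+\beta_a$. Its level is $\operatorname{lev}P=\mathcal L(P)$. The primal record $P_0$ of rank $0$ is a placeholder with global model $0$ and level $-\infty$.*

*A dual record of rank $b\ge0$ is $Z=(z,t)$, with $z\in\mathcal B$ and $t\in[-\infty,\infty]$, such that*
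$$\mathcal L^*<t\quad\Longrightarrow\quad\|z-w^*\|^2\le R^2-b\Delta .\tag{6}$$
*Its level is $\operatorname{lev}Z=t$. In particular, $Z_0=(0,\infty)$ has rank $0$.*

**Definition 3 (Covering)** *A pair $(P,Z)$ of records of ranks $a$ and $b$ has rank $a+b$. It covers $s\in[-\infty,\infty)$ if $\operatorname{lev}P\le s<\operatorname{lev}Z$. The set of values it covers is its interval.*

A pair is a state of an accelerated method, and its interval contains the values of $\mathcal L^*$ for which that state is valid. The initial pair $(P_0,Z_0)$ covers every value.

## 4 FedTOL: Theoretical Analysis

There are two difficulties. First, $D$ is a maximum over learners, so it is not smooth. Second, $\mathcal L^*$ is unknown and must be met exactly, which bisection does not achieve in a bounded number of steps. We address the first by implementing probes with ball solves, and the second by maintaining a small family of pairs that covers $\mathcal L^*$.

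### 4.1 Convergence Analysis

**Assumption 1** *Each $F_i$ is convex. The aggregate $\Phi:\mathbb R^n\to\mathbb R$ is convex and nondecreasing in each coordinate.*

Both $\mathcal L$ and $D$ are then convex functions of $X$.

**Lemma 4.1** *A probe can be implemented in one round, in which each learner uploads the results of $\lceil18\theta^2/\varepsilon^2\rceil$ ball solves.*

The learner solves its problem at a sequence of radii about $y$. For any nearby candidate local model, one of these solutions has no larger loss and is nearly as close to the global model. The proof is in Appendix A.

**Lemma 4.2** *Let $\Lambda=\log(4R^2/\varepsilon)$. A probe can be implemented in $O(\Lambda)$ rounds. In each round, each learner performs $O(\Lambda)$ ball solves, and sends and receives one vector and $O(\Lambda)$ scalars.*

Here the learners report only loss values at the different radii, and the server chooses the one vector each should send. The proof, in Appendix B, also allows the solves to overshoot their radii slightly.

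We now define a *step* from a pair $(P,Z)$ of ranks $(a,b)$, where $P$ has global model $w$ and $Z=(z,t)$. Put
$$\alpha=\frac2{a+2},\quad \varepsilon=\frac{\alpha^2\Delta}8,\quad \theta=\xi_0^2+(1-\alpha)\beta_a+\alpha^2\Delta+\varepsilon,\quad y=(1-\alpha)w+\alpha z.\tag{7}$$
Let $P^+$ be the result of the $(y,\theta,\varepsilon)$-probe, with global model $w^+$. Let $Z^+=(z^+,t^+)$, where
$$z^+=\operatorname{proj}_{\mathcal B}\Big(z+\frac{w^+-y}{\alpha}\Big),\qquad t^+=\begin{cases}\min\{t,\mathcal L(P^+)\}&\text{if }\mathcal L(P^+)>\operatorname{lev}P,\\-\infty&\text{otherwise.}\end{cases}\tag{8}$$

**Lemma 4.3** *$P^+$ is a primal record of rank $a+1$, and $Z^+$ is a dual record of rank $b+1$. Every value covered by $(P,Z)$ is covered by one of its successors $(P^+,Z)$ and $(P,Z^+)$.*

Each step therefore makes progress, although the server does not know in which successor. The next lemma keeps the number of candidates bounded.

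**Lemma 4.4** *Let $\Pi$ be a pair with nonempty interval $S$, let $\mathcal F$ be a family of $c$ pairs that together cover $S$, and let $m\ge1$ be an integer. With at most $2m(c-1)$ steps one can find one member of $\mathcal F$, and at most two pairs of rank $\operatorname{rank}\Pi+m$, that together cover $S$.*

Both lemmas are proved in Appendix C. They lead to the main result.

**Theorem 1 (Upper Bound on Communication Rounds)** *Under Assumption 1, each of the following deterministic protocols solves (1).*

1. *Algorithm 1 takes fewer than $4.5N$ rounds, with $\mathrm{poly}(N)$ vectors and scalars per message.*
2. *Algorithm 2 takes $O(N\log^2(2N))$ rounds, with one vector and $O(\log(2N))$ scalars per message.*

*All implied constants are absolute.*

The proof is in Appendix D. When $\xi_0=0$, the theorem says that $K\ge5$ rounds suffice to match or beat every shared model within distance $K\xi/4.5$ of the starting point.

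The global model also inherits a guarantee. Let $\xi_0=0$ and $\xi=4.5R/K$, let $\Phi$ be the average with weights $\rho_i$, and suppose $F_i$ is $G_i$-Lipschitz. Since $F_i(w)\le F_i(w_i)+G_i\xi$,
$$\sum_i\rho_iF_i(w)-\min_{u\in\mathcal B}\sum_i\rho_iF_i(u)\le\frac{4.5R}{K}\sum_i\rho_iG_i .$$
The protocol does not use the constants $G_i$.

### 4.2 FedTOL Algorithm

The first protocol keeps the best record of each rank and advances all pairs of a given total rank simultaneously.

**Algorithm 1** Parallel FedTOL (probes from Lemma 4.1)

```
Start with the records P_0 and Z_0.
for k = 0, ..., 2M − 3 do
    In one round, take a step from (P_a, Z_{k−a}) for each a = 0, ..., k.
    For each a, let P_a be the rank-a primal record of lowest level so far.
    For each b, let Z_b be the rank-b dual record of highest level so far.
end for
Return the record of lowest loss among the P_a with a ≥ M − 2.
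```

The second protocol takes one step at a time. Prune denotes the procedure of Lemma 4.4.

**Algorithm 2** One-vector FedTOL (probes from Lemma 4.2)

```
procedure Advance(Π, m)                      (m is a power of two)
    if m = 1, take a step from Π and return its two successors.
    (Π', G) ← Prune(Π, Advance(Π, m/2), m)
    (Π'', G') ← Prune(Π, G ∪ Advance(Π', m/2), m)
    return G' ∪ {Π''}

Let m be the least power of two with m ≥ 2M − 2.
Run Advance((P_0, Z_0), m).
Return the record of lowest loss among the returned primal records
of rank at least M − 2.
```

## 5 Lower Bounds

Both results below use two learners, with $\Phi$ the average. The dimension may depend on the algorithm's number of oracle calls. When a minimizer or subgradient is not unique, the oracle chooses it.

**Theorem 2 (Lower Bound on Communication Rounds)** *Consider a deterministic algorithm that runs for $K$ rounds. In each round, each learner makes at most $T$ adaptive value, gradient, proximal or ball queries to its own loss, and then all information is shared. Here $T$ is arbitrary but independent of $d$. If the algorithm solves (1) for all convex quadratic losses, then $K\ge N/2-1$.*

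Together with Theorem 1, this places the round complexity between $N/2-1$ and $4.5N$. The proof is in Appendix E.

For the next result, a proximal solve may use any $\mu\in[0,\infty]$. The choice $\mu=\infty$ returns $y$, its loss and a subgradient.

**Theorem 3 (Necessity of Adaptive Coefficients)** *Let $\xi_0=0$ and $\xi=R/4$. For every $T$, every deterministic algorithm that accesses the losses through at most $T$ adaptively chosen proximal solves fails on some pair of convex losses. On that instance, its output global model is not the global model of any solution of (1).*

Theorem 1 solves the same problem with a constant number of ball solves. Thus updating a coefficient once per aggregation cannot give a guarantee in terms of $R/\xi$ alone, while letting each learner adapt it to a prescribed distance can. The proof is in Appendix F.

## 6 Conclusion

For convex losses, the tolerance on parameter dissimilarity determines the round complexity of federated learning up to a constant factor. The scale and conditioning of the losses affect only computation.

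We count local work in solves rather than gradient steps, and we assume full participation and exact arithmetic. Our lower bounds concern deterministic algorithms. Whether the squared logarithm is needed for one-vector messages remains open.

## References

Anonymous. FedADM: Adaptive federated learning via dissimilarity measure. Manuscript under double-blind review.

A. Aravkin, J. Burke, D. Drusvyatskiy, M. Friedlander, and S. Roy. Level-set methods for convex optimization. *Mathematical Programming*, 174, 2019.

Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

A. S. Bedi, C. Fan, A. Koppel, A. K. Sahu, B. Sadler, F. Huang, and D. Manocha. FedBC: Calibrating global and local models via federated learning beyond consensus. arXiv:2206.10815, 2022.

Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, and K. Tian. Acceleration with a ball optimization oracle. *NeurIPS*, 2020.

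K. Gruntkowska, H. Li, A. Rane, and P. Richtárik. The ball-proximal (="broximal") point method: a new algorithm, convergence theory, and applications. arXiv preprint, 2025.

F. Hanzely, S. Hanzely, S. Horváth, and P. Richtárik. Lower bounds and optimal algorithms for personalized federated learning. *NeurIPS*, 2020.

X. Jiang, A. Rodomanov, and S. U. Stich. Stabilized proximal-point methods for federated optimization. *NeurIPS*, 2024.

A. Koppel, B. Sadler, and A. Ribeiro. Proximity without consensus in online multiagent optimization. *IEEE Transactions on Signal Processing*, 65, 2017.

G. Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. *Mathematical Programming*, 149, 2015.

T. Li, A. K. Sahu, M. Zaheer, M. Sanjabi, A. Talwalkar, and V. Smith. Federated optimization in heterogeneous networks. *MLSys*, 2020.

N. Megiddo. Combinatorial optimization with rational objective functions. *Mathematics of Operations Research*, 4, 1979.

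M. Mohri, G. Sivek, and A. T. Suresh. Agnostic federated learning. *ICML*, 2019.

Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Mathematics Doklady*, 27, 1983.

K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié. Optimal algorithms for non-smooth distributed optimization in networks. *NeurIPS*, 2018.

B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

## A Proof of Lemma 4.1

We use two auxiliary facts. The first is also used in Appendix B.

**Lemma A.1** *Let $\mathcal M\le\mathcal L$ be convex and let $\delta\ge0$. Suppose that $Q_y(\hat X)\le\theta+\delta$ and $\mathcal M(\hat X)\le\min\{\mathcal M(X):Q_y(X)\le\theta\}$. If $\mathcal L(X')<\mathcal M(\hat X)$, then for all $s\in(0,1]$,*
$$Q_y(X')\ge\theta-\delta/s+(1-s)\|w'-\hat w\|^2 .$$

*Proof.* The configuration $X_s=(1-s)\hat X+sX'$ has $\mathcal M(X_s)<\mathcal M(\hat X)$, so $Q_y(X_s)>\theta$. Since $D$ is convex,
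$$\theta<Q_y(X_s)\le(1-s)(\theta+\delta)+s\,Q_y(X')-s(1-s)\|w'-\hat w\|^2 .$$
Rearrange and divide by $s$. ∎

**Lemma A.2** *Let $F$ be convex and $h>0$. For $l=1,\dots,\ell$, let $(p_l,\mu_l)$ be a ball solve for $F$ with center $y$ and radius $h\sqrt l$. Define*
$$\check F(x)=\max_{1\le l\le\ell}\big\{F(p_l)+\mu_l\langle y-p_l,x-p_l\rangle\big\}.$$
*Then $\check F\le F$. For each $x$ with $\|x-y\|\le h\sqrt\ell$, there is an index $l$ such that $F(p_l)\le\check F(x)$ and*
$$\|p_l-w\|\le\sqrt{\|x-w\|^2+\|w-y\|^2}+h\quad\text{for all }w .$$

*Proof.* The inequality $\check F\le F$ follows from (3).

Let $l$ be the first index with $\mu_l\langle y-p_l,x-p_l\rangle\ge0$. Such an index exists. Indeed, either $\mu_\ell=0$, or $\|p_\ell-y\|=h\sqrt\ell$ and
$$\langle y-p_\ell,x-p_\ell\rangle=h^2\ell+\langle y-p_\ell,x-y\rangle\ge0 .$$
The choice of $l$ gives $F(p_l)\le\check F(x)$.

Put $p=p_{l-1}$, with $p_0=y$. We claim that
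$$\langle y-p,x-p\rangle\le0\qquad\text{and}\qquad\|p_l-p\|\le h .$$
Both statements are clear for $l=1$. For $l>1$, minimality of $l$ gives the first statement and $\mu_{l-1}>0$, so $\|p-y\|^2=h^2(l-1)$. Since $F(p_l)\le F(p)$, (3) gives $\langle y-p,p_l-p\rangle\le0$. Therefore
$$h^2l\ge\|p_l-y\|^2\ge\|p_l-p\|^2+h^2(l-1),$$
which proves the claim.

Finally, expanding squares gives the identity
$$\|x-w\|^2+\|y-w\|^2=\|p-w\|^2+\|x+y-p-w\|^2-2\langle x-p,y-p\rangle .$$
The right side is at least $\|p-w\|^2$. The triangle inequality completes the proof. ∎

*Proof of Lemma 4.1.* Take $h=\varepsilon/(3\sqrt\theta)$ and $\ell=\lceil18\theta^2/\varepsilon^2\rceil$, so that $h\sqrt\ell\ge\sqrt{2\theta}$. Each learner uploads the solves of Lemma A.2. The server minimizes the convex function
$$\mathcal M(X)=\Phi\big(\check F_1(w_1),\dots,\check F_n(w_n)\big)\le\mathcal L(X)$$
over the nonempty compact set $\{Q_y\le\theta\}$. Let $\hat X$ be a minimizer.

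We have $\|\hat w_i-y\|\le\|\hat w_i-\hat w\|+\|\hat w-y\|\le\sqrt{2\theta}$, so Lemma A.2 applies to $x=\hat w_i$. Let $w_i^+$ be the uploaded point it selects, and let $w^+=\hat w$. The server knows $\mathcal L(X^+)$, and
$$\mathcal L(X^+)\le\mathcal M(\hat X),\qquad D(X^+)\le(\sqrt\theta+h)^2\le\theta+\varepsilon .$$
This proves (4). Lemma A.1 with $\delta=0$ and $s\downarrow0$ proves (5). ∎

## B Proof of Lemma 4.2

Put $\delta=\varepsilon^2/(16R^2)\le\varepsilon$ and $h=\delta/(128\sqrt\theta)\le\sqrt\theta/128$. From a solve of radius $r$ we need only a point within distance $r+h$ of the center whose loss is at most the minimum over radius $r$.

Let $\bar X$ minimize $\mathcal L$ over $\{Q_y\le\theta\}$. It suffices to find $X$ with
$$\mathcal L(X)\le\mathcal L(\bar X),\qquad Q_y(X)\le\theta+\delta.\tag{9}$$
Indeed, (4) is then immediate. For (5), apply Lemma A.1 with $\mathcal M=\mathcal L$ and $s=\varepsilon/(8R^2)$. Both global models lie in $\mathcal B$, so the error is at most $\delta/s+4sR^2=\varepsilon$.

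**Initialization.** Set $w=y$, and let $w_i$ be a solve with center $y$ and radius $\sqrt{2\theta}$. Since $\|\bar w_i-y\|\le\sqrt{2\theta}$, the invariant
$$\mathcal L(X)\le\mathcal L(\bar X),\qquad Q_y(X)\le q\le3\theta\tag{10}$$
holds with $q=3\theta$.

**Iteration.** Let $r_i=\|w_i-w\|$. Learner $i$ solves at center $w$ with radius $r_i$, and with every nonnegative radius $r_i\pm2^lh$, where $l\ge0$ is an integer and $2^lh\le\sqrt\theta$. Call the resulting points $p_{ir}$. It uploads the vector $w_i$ and the scalars $F_i(w_i)$ and $F_i(p_{ir})$.

Put $q^+=\frac{15}{16}q+\frac1{16}(\theta+\delta/2)\le3\theta$. The server chooses $u\in\mathcal B$ and probability vectors $\pi_i$ on the radii to minimize
$$\Phi\Big(\big(\tfrac12F_i(w_i)+\tfrac12\textstyle\sum_r\pi_{ir}F_i(p_{ir})\big)_{i=1}^n\Big)\tag{11}$$
subject to
$$\Big(\tfrac12\|w_i-u\|+\tfrac12\textstyle\sum_r\pi_{ir}(r+h)\Big)^2+\big\|\tfrac12(w+u)-y\big\|^2\le q^+\quad\text{for all }i.\tag{12}$$
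It sends $w^+=\frac12(w+u)$ and $\pi_i$ to learner $i$, who sets $w_i^+=\frac12w_i+\frac12\sum_r\pi_{ir}p_{ir}$.

The triangle inequality and (12) give $Q_y(X^+)\le q^+$. By convexity, $\mathcal L(X^+)$ is at most (11). To preserve (10), it remains to exhibit a feasible choice for which (11) is at most $\mathcal L(\bar X)$.

**Choice of weights.** The function $\phi_i(r)=\min_{\|x-w\|\le r}F_i(x)$ is convex and nonincreasing. Let
$$x_i=\tfrac34w_i+\tfrac14\bar w_i,\qquad \sigma_i=\|x_i-w\|-r_i,$$
and replace $\sigma_i$ by $h$ if $|\sigma_i|<h$. Then
$$\phi_i(r_i+\sigma_i)\le F_i(x_i),\qquad 0\le r_i+\sigma_i\le\|x_i-w\|+2h .$$
By (10), $\|w_i-\bar w_i\|\le\sqrt{6\theta}+\sqrt{2\theta}\le4\sqrt\theta$, so $h\le|\sigma_i|\le\sqrt\theta$. Hence one of the radii equals $r_i+\nu\sigma_i$ with $\nu\in(\frac12,1]$. Give it weight $1/(2\nu)$, and give $r_i$ the remaining weight. Convexity of $\phi_i$ and the bound $\phi_i(r_i)\le F_i(w_i)$ yield
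$$\sum_r\pi_{ir}F_i(p_{ir})\le\tfrac12\phi_i(r_i)+\tfrac12\phi_i(r_i+\sigma_i)\le\tfrac78F_i(w_i)+\tfrac18F_i(\bar w_i).$$
Thus (11) is at most $\frac{15}{16}\mathcal L(X)+\frac1{16}\mathcal L(\bar X)\le\mathcal L(\bar X)$. The mean radius satisfies
$$\sum_r\pi_{ir}\,r=r_i+\tfrac12\sigma_i\le\tfrac12r_i+\tfrac12\|x_i-w\|+h .$$

**Feasibility.** Put $g=\bar w-w$ and $u=w+g/8\in\mathcal B$. Fix $i$, and write
$$e=w_i-w,\qquad \bar e=\bar w_i-\bar w,\qquad f=\bar w_i-w_i=\bar e-e+g .$$
The first bracket in (12) is at most $A+h$, where
$$A=\tfrac12\|e-g/8\|+\tfrac14\|e\|+\tfrac14\|e+f/4\| .$$
By Jensen's inequality,
$$A^2\le\|e\|^2+\tfrac18\langle e,\bar e-e\rangle+\tfrac1{128}\|g\|^2+\tfrac1{64}\|f\|^2 .$$
Substituting $2\langle e,\bar e-e\rangle=\|\bar e\|^2-\|e\|^2-\|\bar e-e\|^2$ and $\|f\|^2\le2\|\bar e-e\|^2+2\|g\|^2$ gives
$$A^2\le\tfrac{15}{16}\|e\|^2+\tfrac1{16}\|\bar e\|^2+\tfrac{10}{256}\|g\|^2 .$$
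Since $\frac12(w+u)=w+g/16$,
$$\big\|\tfrac12(w+u)-y\big\|^2=\tfrac{15}{16}\|w-y\|^2+\tfrac1{16}\|\bar w-y\|^2-\tfrac{15}{256}\|g\|^2 .$$
The sum of these two quantities is at most $\frac{15}{16}q+\frac1{16}\theta$. In particular, $A^2\le3\theta$. Replacing $A$ by $A+h$ therefore adds at most $2\sqrt{3\theta}\,h+h^2\le4\sqrt\theta\,h=\delta/32$. This proves (12).

**Cost.** The quantity $q-\theta-\delta/2$ starts below $2\theta$ and shrinks by the factor $15/16$ in each iteration. So (9) holds after $\lceil16\ln(4\theta/\delta)\rceil=O(\Lambda)$ iterations. Each iteration takes one round and uses $O(\log(\sqrt\theta/h))=O(\Lambda)$ radii. The final upload gives the server $X$ and its loss. ∎

## C Proofs of Lemmas 4.3 and 4.4

*Proof of Lemma 4.3.* By (7),
$$\theta+\varepsilon=\xi_0^2+\frac{5(a+1)\Delta}{(a+2)^2}\le\xi_0^2+\beta_{a+1}\le2R^2 .$$
Also $y\in\mathcal B$ and $\varepsilon\le\theta$, so the probe is admissible. By (4), $P^+$ has rank $a+1$.

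To verify (6) for $Z^+$, suppose $\mathcal L^*<t^+$. Then $\mathcal L^*<t$, and both $\mathcal L^*$ and $\operatorname{lev}P$ are below $\mathcal L(P^+)$. Let $X'=(1-\alpha)P+\alpha X^*$, which equals $X^*$ when $a=0$. By convexity,
$$\mathcal L(X')<\mathcal L(P^+),\qquad D(X')\le\xi_0^2+(1-\alpha)\beta_a .$$
Let $\tilde z=z+(w^+-y)/\alpha$. Then $w'-y=\alpha(w^*-z)$ and $w'-w^+=\alpha(w^*-\tilde z)$. Substituting in (5) and using (7) gives
$$\|w^*-\tilde z\|^2\le\|w^*-z\|^2-\Delta\le R^2-(b+1)\Delta .$$
Projection onto $\mathcal B$ does not increase the distance to $w^*$. Hence $Z^+$ has rank $b+1$.

Finally, let $\operatorname{lev}P\le s<t$. If $s\ge\mathcal L(P^+)$, then $(P^+,Z)$ covers $s$. Otherwise $\mathcal L(P^+)>s\ge\operatorname{lev}P$. Then (8) gives $t^+>s$, so $(P,Z^+)$ covers $s$. ∎

*Proof of Lemma 4.4.* Write $\Pi=(P,Z)$. Partition $S$ into consecutive intervals $[s_{l-1},s_l)$, $l=1,\dots,c'$, each covered by one member of $\mathcal F$. To do so, start at the left endpoint, choose a member that covers it, move to that member's right endpoint, and repeat until $S$ is exhausted. No member is used twice, so $c'\le c$.

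Test each interior breakpoint $s$ as follows. Starting from $\Pi$, repeatedly take a step and keep a successor that covers $s$. Stop as soon as the primal rank or the dual rank has increased by $m$. This takes fewer than $2m$ steps. Let $(P',Z')$ be the final pair.

- If the primal rank has increased by $m$, call $s$ *high*. Then $(P',Z)$ covers $[s,s_{c'})$.
- If the dual rank has increased by $m$, call $s$ *low*. Then $(P,Z')$ covers $[s_0,s)$.

In both cases the new pair has rank $\operatorname{rank}\Pi+m$.

Declare $s_0$ low and $s_{c'}$ high. For some $l$, the point $s_{l-1}$ is low and $s_l$ is high. Return the member of $\mathcal F$ that covers $[s_{l-1},s_l)$, together with the pairs produced at those of its two endpoints that are interior. ∎

## D Proof of Theorem 1

Suppose a pair $(P,Z)$ of ranks $(a,b)$ covers $\mathcal L^*$ and has $a+b\ge2M-2$. By (6), $R^2-b\Delta\ge0$. Hence $b\le M$ and $a\ge M-2\ge1$. Covering also gives $\mathcal L(P)\le\mathcal L^*$. Moreover, every primal record of rank at least $M-2$ satisfies
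$$D\le\xi_0^2+\frac{5R^2}{M^2}\le\xi_0^2+\frac{R^2}{N^2}=\xi^2 .$$
So either algorithm returns a solution of (1), provided its final records include such a pair.

**Algorithm 1.** We claim that after $k$ rounds some pair $(P_a,Z_{k-a})$ covers $\mathcal L^*$. This holds for $k=0$. If it holds for $k$, then by Lemma 4.3 a successor of that pair has rank $k+1$ and covers $\mathcal L^*$. Replacing its records by the stored records of the same ranks can only enlarge its interval. This proves the claim.

The algorithm takes $2M-2<2\sqrt5\,N<4.5N$ rounds. Each round contains $O(N)$ probes, and each probe has
$$R^2/\varepsilon=2M(a+2)^2=O(N^3).\tag{13}$$
By Lemma 4.1, each message contains $\mathrm{poly}(N)$ vectors and scalars.

**Algorithm 2.** Let $\Pi$ have a nonempty interval. We show by induction on $m$ that Advance$(\Pi,m)$ returns at most three pairs, each of rank $\operatorname{rank}\Pi+m$, that cover the interval of $\Pi$.

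For $m=1$ this is Lemma 4.3. For larger $m$, the first pruning leaves one pair $\Pi'$ of rank $\operatorname{rank}\Pi+m/2$, with nonempty interval, and at most two pairs of rank $\operatorname{rank}\Pi+m$. Together they cover the interval of $\Pi$. Advancing $\Pi'$ gives a covering family of at most five pairs, all of rank $\operatorname{rank}\Pi+m$. The second pruning reduces this family to at most three.

By Lemma 4.4, the two prunings cost at most $4m$ and $8m$ steps. The total number of steps therefore satisfies
$$T(1)=1,\qquad T(m)\le2T(m/2)+12m,$$
so $T(m)\le m+12m\log_2m$.

The same induction shows that no pair arising in the call has rank above $\operatorname{rank}\Pi+2m$. The top-level call has $m=O(N)$, so (13) holds for every probe. By Lemma 4.2, each of the $O(N\log(2N))$ steps takes $O(\log(2N))$ rounds, with the stated message sizes. Since $(P_0,Z_0)$ covers $\mathcal L^*$, so does one of the returned pairs. ∎

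## E Proof of Theorem 2

Let $v_0,\dots,v_{K+1}$ be orthonormal and let $\gamma=R/\sqrt{K+1}$. With sums over $1\le j\le K$, define
$$F_1(x)=(\langle v_0,x\rangle-\xi_0)^2+(\langle v_1,x\rangle-\gamma)^2+\tfrac12\sum_{j\text{ even}}\langle v_j-v_{j+1},x\rangle^2,$$
$$F_2(x)=(\langle v_0,x\rangle+\xi_0)^2+\tfrac12\sum_{j\text{ odd}}\langle v_j-v_{j+1},x\rangle^2 .$$
The global model $w^*=\gamma\sum_{j=1}^{K+1}v_j$ has norm $R$, and the local models $w^*\pm\xi_0v_0$ have zero loss. Hence $\mathcal L^*=0$.

Each $F_i$ is the squared distance to an affine subspace. Every query can therefore be answered from the projection of its center onto that subspace. The projection does not depend on terms of $F_i$ that vanish at the center.

Fix $v_0$, and choose the other vectors as the algorithm runs. In round $k$, one learner holds the first term of the chain that involves $v_k$. Run the other learner first, answering as if its centers were orthogonal to $v_k,\dots,v_{K+1}$. Then choose $v_k$ orthogonal to $v_0,\dots,v_{k-1}$ and to all centers so far. Now run the remaining learner, answering as if its centers were orthogonal to $v_{k+1},\dots,v_{K+1}$.

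After round $K$, choose $v_{K+1}$ orthogonal to the earlier vectors, to all centers, and to the output global model $w$. These choices are possible in dimension $2KT+K+3$, and they make every answer correct.

The $K+1$ numbers $\gamma-\langle v_1,w\rangle$ and $\langle v_j-v_{j+1},w\rangle$, $1\le j\le K$, sum to $\gamma$. By Cauchy–Schwarz,
$$F_1(w)+F_2(w)\ge2\xi_0^2+\frac{\gamma^2}{2(K+1)} .$$
A solution of (1) has each $w_i$ in the zero set of $F_i$, so $F_i(w)\le\|w-w_i\|^2\le\xi^2$. It follows that $\xi^2-\xi_0^2\ge R^2/(4(K+1)^2)$, that is, $K+1\ge N/2$. ∎

## F Proof of Theorem 3

Rescale so that $R=1$, and assume $T\ge1$. Fix a unit vector $v_0$ and let $F_2(x)=|\langle v_0,x\rangle|$. We construct
$$F_1(x)=\max\Big\{0,\ \max_k c_kg_k(x)\Big\},\qquad g_k(x)=\gamma_k\big(1-\langle v_0,x\rangle\big)-\langle v_k,x\rangle,$$
one piece at a time, with $c_k>0$ and $v_0,v_1,\dots$ orthonormal. Let $G$ be the function built so far, initially zero. We maintain the invariant that every point $p$ returned by learner 1 satisfies
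$$G(p)>0\qquad\text{or}\qquad\langle v_0,p\rangle\ge1 .\tag{14}$$

Suppose a new piece has $v_k$ orthogonal to all earlier answers of learner 1. By (14), for small $c_k$ we have $c_kg_k(p)\le G(p)$ at each such answer. The new function dominates the old one and agrees with it at these points. So all earlier minimizers, values and subgradients remain correct.

Answer a query to learner 1 with $\mu=0$ by $v_0$. Every piece vanishes there, and (14) holds.

For a query with $\mu\in(0,\infty]$, let $\hat p$ be the point that the current $G$ would return. Add a piece with $\gamma_k=1/(2\sqrt T)$, taking $v_k$ orthogonal to $\hat p$ as well. Answer according to the new function. There are two cases.

- If $\langle v_0,\hat p\rangle\ge1$, then $g_k(\hat p)\le0$. The answer is still $\hat p$, and (14) holds.
- Otherwise $g_k(\hat p)>0$. For $\mu=\infty$ the answer is $p=\hat p$. For finite $\mu$, strong convexity of (2) shows that the answer $p$ satisfies $\frac\mu2\|p-\hat p\|^2\le c_kg_k(\hat p)$. For small $c_k$ we thus have $g_k(p)>0$, and (14) holds.

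When the algorithm outputs $w$, add a last piece with $\gamma_k=3/4$ and with direction $v$ orthogonal to $w$ as well. Dimension $O(T)$ suffices for the whole construction.

The point $\sum_{k\ge1}\gamma_kv_k$ has zero loss for both learners, and its squared norm is at most $\frac14+\frac9{16}<1$. Hence $\mathcal L^*=0$.

Suppose $(w,w_1,w_2)$ solved (1). Then $F_2(w_2)=0$ and $\|w_1-w_2\|\le\frac12$, so $\langle v_0,w_1\rangle\le\frac12$. Since $F_1(w_1)=0$, the last piece forces $\langle v,w_1\rangle\ge\frac38$. But $\langle v,w\rangle=0$ and $\|w_1-w\|\le\frac14$, a contradiction. ∎
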